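\documentclass[conference]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\BR}{\mathrm{BR}}
\newcommand{\Reg}{\mathrm{Reg}}
\newcommand{\one}{\mathbf{1}}

\begin{document}
\title{Short Proofs for Remote Contextual Bandits}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We revisit the remote contextual multi-armed bandit problem of Pase, G\"und\"uz
and Zorzi, where a decision-maker instructs $N$ parallel agents through a channel
of limited rate. Their main theorem bounds the Bayesian regret of Thompson
sampling, using confidence bounds and a comparison of current and outdated pull
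counters. We give a proof that needs neither. It charges the regret of each round
to the information gained in the \emph{previous} round, and uses only conditional
expectation and two elementary inequalities for the exponential function. With
$K$ arms, $|\cS|$ contexts and $T$ pulls, it gives the stronger bound
$N+\sqrt{2K|\cS|T\ln K}$ for every prior. We also prove directly their result
that the entropy of the optimal arm is the rate separating linear from sub-linear
regret.
\end{abstract}

\section{Introduction}

A learning system often acts through many devices at once, and reaches them over
a link of limited capacity. Two costs then arise. The actions of a round are
chosen before any of their outcomes is known, and they must be described with few
bits. Pase, G\"und\"uz and Zorzi~\cite{pgz} captured both in the remote
contextual multi-armed bandit (R-CMAB) problem, with $N$ agents, $K$ arms and a
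finite set $\cS$ of contexts.

Their main theorem \cite[Theorem~IV.6]{pgz} concerns the first cost. If the
Thompson sampling (TS) policy reaches the agents undistorted, its Bayesian system
regret after $T$ pulls satisfies
\begin{align}
\BR&\le 2K|\cS|N+4\sqrt{(2+6\log T)KN|\cS|T},\label{eq:old}\\
\BR&\in\mathcal{O}\big(\sqrt{K|\cS|T\log T}\big).\label{eq:oldasym}
\end{align}
For the second cost, they find that as $N\to\infty$ the entropy $H(A^*)$ of the
optimal arm is the threshold rate for sub-linear regret
\cite[Lemmas~IV.4 and~IV.5]{pgz}.

The aim of this paper is to prove these results more simply. The main observation
is that the regret of TS in round $j+1$ is \emph{exactly} the bias of a loss
estimate formed in round $j$, when that estimate is evaluated at the arm chosen
in round $j+1$. The estimate is a sum of $N$ conditionally independent terms, so
the analysis for $N$ agents is no harder than for one. Section~\ref{sub:regret}
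contains the whole proof. The rate threshold is treated separately, in
Sections~\ref{sub:code} and~\ref{sub:rate}. No result of~\cite{pgz}, and no
theorem about bandits, is used.

\section{Related Work}

The results above appear in~\cite{pgz} and in its long version~\cite{pgzlong}.
The regret bound is obtained there by adapting the confidence-bound analysis of
Russo and Van Roy~\cite{rvr14}. That route needs concentration of sample means at
random sample sizes, a sum of confidence widths, and control of the lag between
the pull counters and their values at the last update. Other analyses of TS with
batches or delays include~\cite{batched,wuwager}. For Gaussian process bandits,
Takeno and Iwazaki~\cite{takeno} recently made the cost of batching additive, by
counting the steps at which the posterior variance is large.

The closest argument to ours is the single-agent analysis of Zimmert and
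Lattimore~\cite{zl}. It combines the entropy of the optimal arm, introduced as a
potential in~\cite{rvr16}, with the importance-weighted estimates of
Exp3~\cite{exp3}. We take these ingredients, and the identity~\eqref{eq:swap},
from that work. There, the regret of a round is compared with the information
gained in the same round. This comparison deteriorates as $N$ grows, because a
round can have regret of order $N$ while revealing at most $\ln K$ nats about the
optimal arm. Our contribution is the shift by one round, which removes the
obstacle. Bounding the resulting selection bias by mutual information is an idea
of Russo and Zou~\cite{rz}. We have not found the shifted argument, or the
bound~\eqref{eq:new}, in earlier work.

For the rate threshold, \cite{pgz} invokes a rate-distortion theorem for
probability distributions~\cite{ks}, convergence results for exact and
approximate TS~\cite{ko,phan}, and the regret bound. We replace all four by
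classical devices: a universal block code and the Fano converse~\cite{ct},
exploration at a sparse set of times~\cite{robbins} (forced exploration is also
used in~\cite{phan}), and one posterior draw per round~\cite{psrl}.

\section{Problem Formulation}

\subsection{The Contextual Multi-Armed Bandit (CMAB) Problem}

An instance $\theta$ is drawn from a known prior. It assigns a reward
distribution, with mean $\mu(s,a)$, to each context (or state) $s\in\cS$ and arm
$a\in\cA=\{1,\dots,K\}$. Let $a^*(s)$ be the arm of largest mean in state $s$,
with ties broken by a fixed rule.

In round $j=1,\dots,J$, agent $n=1,\dots,N$ receives a state $s_j^n$, plays an
arm $a_j^n$, and earns a reward $r_j^n$ drawn independently from the distribution
of that pair. The states are i.i.d., independent of $\theta$, with a known law
$P_S$ of full support. We write $T=NJ$, and $\cF_j$ for the history of states,
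arms and rewards before round $j$. The regret on instance $\theta$ is
\begin{equation*}
\Reg(\theta)=\E\Big[\sum_{j,n}\big(\mu(s_j^n,a^*(s_j^n))-\mu(s_j^n,a_j^n)\big)
\,\Big|\,\theta\Big],
\end{equation*}
and the Bayesian system regret is $\BR=\E[\Reg(\theta)]$.

\subsection{Remote CMAB}

In each round of a scheme of rate $R\ge0$, the decision-maker maps the history
and the current states to one of at most $2^{NR}$ messages. A controller, which
knows only this message and the round number, outputs the $N$ arms. Both may
randomize privately.

For a map $\phi:\cS\to\cA$, let $P_\phi$ be the law of $\phi(S)$ with
$S\sim P_S$. The entropy of the optimal arm, in bits, is $H(A^*)=H(P_{a^*})$. It
depends on the instance. Given $\theta$, the \emph{optimal word}
$(a^*(s_j^n))_{n=1}^N$ of any round has the product law $P_{a^*}^N$.

\section{Solution}

We begin with a code and the definition of TS, then locate the threshold rate,
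and finally bound the regret. The regret bound depends only on
Section~\ref{sub:ts}.

\subsection{The Asymptotic Policy Rate}\label{sub:code}

The controller does not know $a^*$. However, there are only $M=K^{|\cS|}$ maps
$\phi$, so one codebook can serve them all.

\begin{lemma}\label{lem:code}
There are nonempty sets $\cC_N\subseteq\cA^N$ with $|\cC_N|\le2^{NR}$, and
numbers $\varepsilon_N$ tending to zero exponentially fast, such that
$P_\phi^N(\cC_N)\ge1-\varepsilon_N$ whenever $H(P_\phi)<R$.
\end{lemma}
\begin{proof}
Take all words $x$ with $P_\phi^N(x)\ge M2^{-NR}$ for some $\phi$, or one
arbitrary word if there are none. Each $\phi$ contributes at most $2^{NR}/M$
words. A word outside $\cC_N$ satisfies
\begin{equation*}
\frac1N\sum_{n=1}^N\log_2\frac1{P_\phi(x_n)}>R-\frac{\log_2M}{N}.
\end{equation*}
Under $P_\phi^N$, the left side is an average of bounded i.i.d.\ variables with
mean $H(P_\phi)$. For each of the finitely many $\phi$ with $H(P_\phi)<R$, this
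event has exponentially small probability by Hoeffding's inequality.
\end{proof}

\subsection{Thompson Sampling (TS)}\label{sub:ts}

TS~\cite{thompson} draws the means from their posterior and plays the arm that is
best for the draw. Its policy is therefore
\begin{equation}\label{eq:ts}
\pi_j(a|s)=\Prob\big(a^*(s)=a\mid\cF_j\big).
\end{equation}
When the policy is conveyed without distortion, each agent draws
$a_j^n\sim\pi_j(\cdot|s_j^n)$ independently. If the pairs $(s,a)$ have
independent priors, this is the algorithm of~\cite{pgz}. We allow any prior.

\subsection{Asymptotic Limit for the Achievable Rate}\label{sub:rate}

In this subsection the rewards need only be integrable. We assume that the
optimal arms are unique, and that all gaps $\mu(s,a^*(s))-\mu(s,a)$ are at most a
constant $\Delta$. Both conditions hold almost surely in the exponential-family
model adopted in~\cite{pgz}.

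\begin{lemma}\label{lem:converse}
For each instance with $R<H(A^*)$ there is $c(\theta)>0$ such that
$\Reg(\theta)\ge c(\theta)NJ$ for all $N$, $J$ and all schemes of rate $R$. Hence
$\BR$ is linear if such instances have positive probability.
\end{lemma}
\begin{proof}
Fix $\theta$ and a round. Let $X^N$ be the optimal word, $A^N$ the word played,
and $e_n=\Prob(A_n\ne X_n)$, with average $\bar e$. Fano's inequality gives
$H(X_n|A_n)\le F(e_n)$, where $F(u)=h_b(u)+u\log_2K$ and $h_b$ is the binary
entropy. By data processing and the concavity of $F$,
\begin{align*}
NR\ge I(X^N;A^N)&\ge NH(A^*)-\sum_nH(X_n|A_n)\\
&\ge N\big(H(A^*)-F(\bar e)\big).
\end{align*}
Thus $\bar e\ge\min\{u\in[0,1]:F(u)\ge H(A^*)-R\}$. This minimum is positive,
since $F$ is continuous and $F(0)=0$. Its product with the smallest nonzero gap
serves as $c(\theta)$.
\end{proof}

Above the threshold, we use the fact that exploration can be agreed in advance,
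and so requires no bits.

\begin{lemma}\label{lem:ach}
Let $G$ be the event $\{H(A^*)<R\}$. There are schemes of rate $R$ such that, for
all $N$ and $J$,
\begin{equation}\label{eq:ach}
\E[\Reg(\theta)\one_G]\le\Delta NJ(\delta_J+\varepsilon_N),
\end{equation}
where $\delta_J\to0$ and $\delta_J$ does not depend on $N$.
\end{lemma}
\begin{proof}
In the square rounds $j=i^2$, the controller assigns arm $1+(i\bmod K)$ to every
agent. In any other round, the decision-maker performs TS with a single draw
$\phi_j$ from the posterior of the map $a^*$. It sends the index of
$(\phi_j(s_j^n))_{n=1}^N$ if this word is in $\cC_N$, and a fixed index
otherwise. The controller plays the indexed word.

Let $\hat\phi_j(s)$ be the arm with the best sample mean in state $s$, using only
the observations of agent~$1$ in square rounds before $j$ (an empty mean is
zero). These rounds sample every pair $(s,a)$ infinitely often, almost surely. By
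the strong law of large numbers, $\gamma_j=\Prob(\hat\phi_j\ne a^*)\to0$, and
$\gamma_j$ does not depend on $N$. Given $\cF_j$, the map $\hat\phi_j$ is fixed,
while $\phi_j$ and $a^*$ have the same law. So
$\Prob(\phi_j\ne\hat\phi_j)=\gamma_j$, and $\Prob(\phi_j\ne a^*)\le2\gamma_j$.

A non-square round has no regret if $\phi_j=a^*$ and the optimal word is in
$\cC_N$, and no round has regret above $\Delta N$. Lemma~\ref{lem:code} now
gives~\eqref{eq:ach} with $\delta_J=J^{-1/2}+\frac2J\sum_{j\le J}\gamma_j$.
\end{proof}

If $R>H(A^*)$ almost surely, the left side of~\eqref{eq:ach} is $\BR$. Since
$N\varepsilon_N\to0$, we obtain
\begin{equation*}
\lim_{N\to\infty}\limsup_{J\to\infty}\frac{\BR}{J}=0,
\end{equation*}
and also $\BR/(NJ)\to0$ as $N,J\to\infty$ in any order. Regret terms are
nonnegative, so the same holds in each state. This is the achievability statement
of~\cite{pgz}. If $\hat\phi_j$ is used in place of $\phi_j$, the same proof
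applies to each fixed instance in $G$, with no prior.

The limit in $N$, present in~\cite{pgz} as well, cannot be omitted. If
$R<\log_2|a^*(\cS)|$, then for each value of the controller's randomness some
optimal word, of probability at least $(\min_sP_S(s))^N$, cannot be output. The
regret at fixed $N$ is then linear.

\subsection{Regret of the TS Policy}\label{sub:regret}

We now let TS be conveyed without distortion. Rewards lie in $[0,1]$, the
normalization under which~\eqref{eq:old} is stated \cite[Section~III]{pgzlong}.
Nothing else is assumed about the rewards or the prior.

\begin{theorem}[Bayesian System Regret]\label{thm:main}
For all $N$ and $J$, TS satisfies
\begin{equation}\label{eq:new}
\BR\le N+\sqrt{2K|\cS|T\ln K}.
\end{equation}
In particular, \eqref{eq:old} and~\eqref{eq:oldasym} hold.
\end{theorem}
\begin{proof}
The case $K=1$ is trivial, so let $K\ge2$. Fix $\eta>0$, a round $j<J$ and a pair
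$(s,a)$, and put
\begin{align*}
Z&=\one\{a^*(s)=a\},& p&=\pi_j(a|s),\\
\ell&=NP_S(s)(1-\mu(s,a)),& q&=\pi_{j+1}(a|s).
\end{align*}
The expected regret of round $j+1$ is the sum of $\E[(q-Z)\ell]$ over all pairs.
Write $\E_j=\E[\,\cdot\mid\cF_j]$, so that $q=\E_{j+1}Z$ and $p=\E_jZ=\E_jq$
by~\eqref{eq:ts}. With $v=\eta^2NP_S(s)/2$, we claim that
\begin{equation}\label{eq:step}
\eta\,\E_j[(q-Z)\ell]\le\E_j[q\ln q]-p\ln p+v,
\end{equation}
where $0\ln0=0$. If $p=0$, then $q=Z=0$ almost surely and the claim is clear.
Otherwise, estimate $\ell$ from round $j$ by
\begin{equation*}
\hat\ell=\sum_{n=1}^NY_n,\qquad
Y_n=\frac{1-r_j^n}{p}\,\one\{s_j^n=s,\ a_j^n=a\}.
\end{equation*}
Given $\cF_j$ and $\theta$, the $Y_n$ are independent and nonnegative, with mean
$\ell/N$ and second moment at most $P_S(s)/p$. Since $Z$ is determined by
$\theta$, and $\hat\ell$ by $\cF_{j+1}$,
\begin{equation}\label{eq:swap}
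\E_j[Z\ell]=\E_j[Z\hat\ell]=\E_j[q\hat\ell].
\end{equation}
Next, the inequalities $e^{-y}\le1-y+y^2/2$ for $y\ge0$, and $1+u\le e^u$ for all
$u$, give
\begin{equation*}
\E\big[e^{-\eta Y_n}\mid\cF_j,\theta\big]
\le\exp\Big(-\frac{\eta\ell}{N}+\frac{v}{Np}\Big).
\end{equation*}
Multiplying over $n$ shows that $x=\eta(\ell-\hat\ell)-v/p$ has $\E_je^x\le1$.
Finally,
\begin{equation*}
qx\le q\ln(q/p)+pe^x-q,
\end{equation*}
which is trivial for $q=0$, and otherwise is $q(1+u)\le qe^u$ with
$u=x-\ln(q/p)$. Apply $\E_j$ and use $\E_jq=p$. By~\eqref{eq:swap}, the left side
becomes $\eta\,\E_j[(q-Z)\ell]-v$. The right side is at most
$\E_j[q\ln q]-p\ln p$. This proves~\eqref{eq:step}.

Take expectations in~\eqref{eq:step}, and sum over $j<J$ and all pairs. The
logarithmic terms telescope to the expected drop in entropy from $\pi_1(\cdot|s)$
to $\pi_J(\cdot|s)$, which is at most $\ln K$ nats per state. The terms $v$ add up
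to at most $\eta^2KT/2$. The first round costs at most $N$, so
\begin{equation*}
\BR\le N+\frac{|\cS|\ln K}{\eta}+\frac{\eta KT}{2}.
\end{equation*}
The choice $\eta=\sqrt{2|\cS|\ln K/(KT)}$ gives~\eqref{eq:new}.

If $T\ge K$, then $\ln K\le\ln T$. If $T<K$, then $\BR\le T\le\sqrt{KT}$. In both
cases
\begin{equation}\label{eq:weak}
\BR\le N+\sqrt{2K|\cS|T\max\{1,\ln T\}}.
\end{equation}
This implies~\eqref{eq:old}, with natural or binary logarithm. It also
implies~\eqref{eq:oldasym}, with an absolute constant once $T>N^2$.
\end{proof}

The term $N$ in~\eqref{eq:new} is essentially necessary. If one uniformly random
arm pays $1$ and the others pay $0$, the first round alone costs any policy
$N(1-1/K)$.

\begin{theorem}[Bayesian Agent Regret]
Under TS, the Bayesian regret of each agent is at most
\begin{equation*}
1+\frac1N\sqrt{2K|\cS|T\ln K}.
\end{equation*}
\end{theorem}
\begin{proof}
The agents are exchangeable, so each has regret $\BR/N$. Apply
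Theorem~\ref{thm:main}.
\end{proof}

Dividing~\eqref{eq:weak} by $N$ likewise recovers both per-agent bounds of
\cite[Theorem~IV.7]{pgz}.

\section{Numerical Comparison}

To compare the two bounds, take $K=|\cS|=16$, as in the experiments
of~\cite{pgz}, with $N=100$ agents and $J=10^4$ rounds, so that $T=10^6$. With
natural logarithms, the right side of~\eqref{eq:old} is about $5.9\times10^6$,
which exceeds the trivial bound $T$. The right side of~\eqref{eq:new} is about
$3.8\times10^4$.

\section{Conclusion}

We have derived the regret theorem for the R-CMAB problem from the single
inequality~\eqref{eq:step}, in which the information gained in one round pays for
the regret of the next. In the resulting bound, running $N$ agents in parallel
costs only the first round. We have also obtained the threshold rate $H(A^*)$
from Fano's inequality, one fixed codebook and the law of large numbers. We have
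not determined the best regret attainable at rates below the threshold.

\end{document}
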